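# PSPACE-Completeness of Sample-Efficient Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

If a reinforcement learning problem can be solved from polynomially many samples, how much computation can solving it require? In supervised learning with polynomial-size hypotheses, an NP oracle is always enough, because it suffices to fit the data. Kane et al. showed that reinforcement learning with linear optimal value functions can be statistically easy and yet exponentially hard under the Randomized Exponential Time Hypothesis. Their reduction starts from 3-SAT, so it leaves open whether an optimization oracle closes the gap here too.

We show that the right complexity class is PSPACE. We construct one explicit family of feature maps, with two actions, for which *every* MDP with linear $Q^*$ can be learned from polynomially many episodes, and yet any successful learner can be used to decide quantified Boolean formulas. Hence no oracle in the polynomial hierarchy makes learning efficient, unless the hierarchy collapses. The features force the environment to leak information whenever the learner convinces the verifier of an interactive proof, and on our hard instances there is no other way to learn. We also prove a matching upper bound: a single algorithm with a PSPACE oracle learns with any explicit feature map, in time polynomial in its size and its optimal sample complexity. Finally, deciding whether a feature map admits sample-efficient learning is itself PSPACE-complete.

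## 1 Introduction

Much of reinforcement learning (RL) theory asks which assumptions allow learning in a large state space. The answers include low Bellman rank [JKA+17], bilinear classes [DKL+21], low Bellman eluder dimension [JLM21] and a bounded decision-estimation coefficient [FKQR21]. The resulting algorithms use few samples, but they solve difficult optimization problems along the way.

This difficulty is inherent. Kane, Liu, Lovett and Mahajan [KLLM22] proved that RL with linear $Q^*$ and $V^*$ has no polynomial time algorithm unless NP = RP, although its sample complexity is polynomial. Together with Szepesvári and Weisz, they strengthened this to an exponential lower bound under the Randomized Exponential Time Hypothesis [KLL+23].

The usual response to such hardness is to grant the learner an oracle for regression, classification or optimistic planning. In supervised learning this response is complete: by Occam's razor [BEHW87], fitting the data is all that a learner has to do. For RL, certain oracles are known to be insufficient [GMR24, RF25]. For explicitly given function classes, however, the lower bounds we know of all rest on problems in NP. They are consistent with the possibility that a SAT solver makes every sample-efficient problem easy.

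Our starting point is an observation in [KLL+23] about what the learner knows. Linear value functions alone do not guarantee small sample complexity [WAS21, WSG22]. With many actions, the algorithm of [DKL+21] succeeds because it examines the features of all states in advance. So knowledge of the whole feature map is a statistical resource. We ask how much computation is needed to use it, and find that exploration can be as hard as any problem in PSPACE, even when the optimal policy is a linear threshold function.

## 2 Our Contributions

We first fix the model, and then state our three theorems.

### 2.1 Preliminaries

**Markov Decision Process (MDP).** An MDP has finite layers of states $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, a terminal layer $\mathcal S_{H+1}=\{\bot\}$, and a finite action set. An action at a state of $\mathcal S_h$ produces a random reward $r\in[-1,1]$ and a random state $s'\in\mathcal S_{h+1}$. The optimal value functions are the unique solution of
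$$Q^*(s,a)=\mathbb E[r+V^*(s')\mid s,a],\qquad V^*(s)=\max_aQ^*(s,a),\qquad V^*(\bot)=0 .$$

**Features.** An *explicit feature map* $\psi$ is a circuit that recognizes the states of each layer and computes vectors $\psi(s,a)\in\mathbb Q^d$. Its size $|\psi|$ is the circuit size plus $d+H$. Write $Q_\theta=\langle\theta,\psi\rangle$ and $V_\theta(s)=\max_aQ_\theta(s,a)$, with $V_\theta(\bot)=0$. Let $\pi_\theta$ be greedy for $Q_\theta$, and put
$$\Theta=\{\theta\in\mathbb R^d:\ 0\le Q_\theta(s,a)\le1\text{ for all }s,a\}.$$
The class $\mathcal M(\psi)$ consists of **all** MDPs on these states with $Q^*=Q_\theta$ for some $\theta\in\Theta$. Nothing else is assumed about transitions or rewards.

**Computational Problems.** A learner knows $\psi$ and plays episodes starting from $s_1$. It has *accuracy* $\epsilon$ if, on every MDP in $\mathcal M(\psi)$, the expected return of its last episode is at least $V^*(s_1)-\epsilon$. This covers algorithms that output a policy, since the policy can be run once. Let $N_\epsilon(\psi)$ be the least number of episodes for which such a learner exists, with no limit on computation. A learner *with resets* may also jump to any state it has visited, except during its last episode.

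> **Complexity problem** LINEAR-Q-RL
>
> *Oracle:* episodes of an unknown MDP in $\mathcal M(\psi)$, for a given explicit $\psi$.
>
> *Goal:* achieve accuracy $\epsilon$.

We reduce from the standard PSPACE-complete problem.

> **Complexity problem** TQBF
>
> *Input:* a fully quantified Boolean formula $\varphi$, encoded by $n$ bits.
>
> *Goal:* decide whether $\varphi$ is true.

### 2.2 PSPACE-completeness of LINEAR-Q-RL

**Theorem 2.1 (PSPACE lower bound).** *There are explicit feature maps $\psi_n$ with two actions, constructible in time $\mathrm{poly}(n)$, such that for all large $n$:*

1. *$N_{1/n}(\psi_n)\le\mathrm{poly}(n)$. This is achieved by a learner that outputs a linear policy $\pi_\theta$.*
2. *Any learner for $\psi_n$ with accuracy $1/8$ and running time $T(n)$, even one with resets, gives a randomized algorithm for TQBF with running time $T(n)\cdot\mathrm{poly}(n)$. The reduction uses the learner as a black box, and needs it to succeed only on MDPs with rewards in $\{0,1\}$.*

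Because the reduction is black-box, it applies to learners with oracles. A polynomial time learner with an oracle in the polynomial hierarchy would give PSPACE = PH, and the hierarchy would collapse. For hypotheses of polynomial bit length, such oracles include empirical risk minimization, cost-sensitive classification, and the optimistic programs of [JKA+17, JLM21]. They also include these programs with constraints quantified over all states.

The features depend only on $n$. So unlimited preprocessing of the features into a polynomial-size data structure does not help either, unless PSPACE $\subseteq$ P/poly.

The next theorem shows that the gap cannot be larger.

**Theorem 2.2 (Matching upper bound).** *There are a polynomial $p$ and an algorithm with a TQBF oracle that, given any explicit $\psi$, any $\epsilon\in(0,1)$ and any $N\ge N_\epsilon(\psi)$, achieves accuracy $5\epsilon$ in time $p(|\psi|,N,1/\epsilon)$.*

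Thus every sample-efficient family of explicit feature maps can be learned in polynomial time, up to a factor of 5 in accuracy, exactly when PSPACE = BPP.

Our last theorem concerns the search for minimal assumptions.

**Theorem 2.3 (Recognizing good features).** *Given an explicit $\psi$, and $N$ and $1/\epsilon$ in unary, it is PSPACE-complete to distinguish $N_\epsilon(\psi)\le N$ from $N_{5\epsilon}(\psi)>p(|\psi|,N,1/\epsilon)$. Hardness holds with two actions and $\epsilon=1/40$, even if $N_{1/8}(\psi)\ge2^{|\psi|^{\Omega(1)}}$ in the second case.*

Consider any condition on features that is stated with a constant number of quantifier alternations over polynomially many states and polynomial-bit parameters, followed by an efficient test. Bounds on VC dimension and eluder dimension have this form. By Theorem 2.3, no such condition separates polynomial from exponential sample complexity unless the hierarchy collapses.

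Our setting differs from that of [KLL+23], and neither lower bound formally contains the other. Their instances have linear $V^*$ and deterministic transitions, and their learner may query arbitrary states. We obtain a much stronger form of hardness, but use only linear $Q^*$, stochastic transitions, and access to visited states. We leave open the case of arbitrary queries, and whether Theorem 2.2 holds when $N_\epsilon$ is defined using only nonnegative rewards. We have not optimized any of the polynomials.

**Related Work.** Besides [KLLM22, KLL+23], NP-hardness is known for the optimization step of OLIVE [DJK+18] and for partial $q^\pi$-realizability [KT25]. Cryptographic separations between exploration and regression appear in [GMR24, RF25].

The closest idea to ours is due to Brukhim et al. [BPDS25]. They hide an informative arm of a bandit behind a SAT instance, and obtain NP-hardness for a class with easy empirical risk minimization. We hide the information behind an interactive proof. We must also enforce the protocol through linear realizability alone.

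Planning against nature and in succinct MDPs has long been known to be PSPACE-hard [Pap85, MGLA00]. There, computing optimal behavior is the hard task. In our instances the optimal policy is simple and never tries to convince the verifier.

Our construction takes geometrically decaying values from [WAS21, WWK21], and the round-based search for a hypercube vertex from [WSG22, KLL+23]. Replacing the MDP by a simulator that does not know the secret follows [KLLM22]. The upper bound builds on the decision-estimation coefficient, its model-free variants, and exploration by optimization [FKQR21, FRSS22, LWZ25, LG21].

**Remainder of this paper.** Section 3 explains the ideas. Section 4 proves Theorem 2.1 and the hardness in Theorem 2.3. Appendix A supplies two standard tools. Appendix B proves the upper bounds.

## 3 Proof Overview

Suppose the learner needs a secret $u\in\{\pm1\}^v$ to earn reward. It is easy to design an environment that runs a verifier and reveals $u$ when the verifier accepts. But we may choose only the features. An MDP in $\mathcal M(\psi)$ can corrupt the conversation, and need not reveal anything on purpose. Its parameter need not even encode a Boolean secret.

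**Locks.** We first build a part of the state space whose values are quadratic polynomials in $u$. In each round the learner guesses $u$, and then compares a linear form $S(u)$ with a random threshold $\tau$. For small $S$, the average of $|S-\tau|$ is exactly quadratic in $S$. This lets the part of the value that depends on $u$ shrink geometrically, while the Bellman equation at each step holds with zero reward for almost all $u$. A learner who does not know $u$ loses value in the lock and learns almost nothing.

**Enforcing the Protocol.** Before a lock, the learner talks to the verifier. Each bit $x_l$ of the transcript adds about $2\eta x_lt_l$ to the value, where $\eta$ is small and the *tag* $t_l$ is a function of $u$. Only rejected transcripts have a lock to continue into.

Against a prover who always wins, the environment must therefore change or erase a bit of the transcript at some step. The learner multiplies the Bellman equation at that step by that bit. This gives a nontrivial linear equation in the tags, whatever the transitions are.

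**From Equations to the Secret.** We repeat the conversation for every $g$ in a small-bias set, with tags close to $(1+\cos(l\omega\langle g,u\rangle))/2$. The tags then form a list-decodable code: one equation for each $g$ leaves polynomially many candidates. To make this work for every real parameter $\theta$, we add layers with a single state. There the environment has no choice of transition, and the reward ties the remaining coordinates of $\theta$ to those that represent $u$.

## 4 Lower Bound Construction

Let $K$ and $B\ge3n$ be polynomial in $n$. A *transcript* is a string
$$x=(c_1,y_1,\dots,c_K,y_K)\in\{\pm1\}^m,\qquad m=K(B+1),$$
with challenges $c_i\in\{\pm1\}^B$ and answers $y_i\in\{\pm1\}$. The first challenge *encodes* the string $\varphi\in\{\pm1\}^n$ given by $\varphi_i=c_{1,3i-2}\,c_{1,3i-1}\,c_{1,3i}$.

A *verifier* accepts or rejects each transcript in polynomial time. A *winning prover* chooses each answer as a function of the preceding prefix, so that the verifier accepts for every sequence of challenges.

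Both hardness results follow from the next proposition.

**Proposition 4.1.** *From a verifier one can construct, in time $\mathrm{poly}(n)$, an explicit two-action feature map $\psi$ with the following properties for large $n$.*

1. *If there is a winning prover, then a learner that outputs some $\pi_\theta$ achieves accuracy $1/n$ in $\mathrm{poly}(n)$ episodes.*
2. *For each $\varphi$ there is an efficient simulator $\bar M_\varphi$ in which the learner supplies the answers of transcripts, every first challenge encodes $\varphi$, and later challenges are fresh and uniform. Any learner with accuracy $1/8$ that takes at most $2^n$ steps, with resets allowed, completes an accepted transcript in $\bar M_\varphi$ with probability at least $1/20$.*

### 4.1 From verifiers to 2-action feature maps

**Parameters.** Set
$$v=10^5m,\qquad L=K+2+3n(v+1),\qquad \rho=\frac1{28nL},\qquad \omega=\frac1{4mv}.$$
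Lemma A.2 gives a multiset $G\subset\mathbb Z^v$, of polynomial size and with polynomially bounded entries, such that
$$\Big|\mathbb E_{g\in G}\,e^{\mathrm i\omega\langle g,\xi\rangle}\Big|\le\frac1{256m^3}\qquad\text{for all }\xi\in\mathbb R^v\text{ with }\rho\le\|\xi\|_\infty\le4m. \tag{1}$$

Let $\Gamma$ consist of the vectors $e_i+e_{i'}$, $g$ and $3g+e_i$, for $i,i'\in[v]$ and $g\in G$. Let $R=\max_{\gamma\in\Gamma}\|\gamma\|_1$. A *hinge* is a pair $j=(\gamma,k)\in\Gamma\times\{-R,\dots,R\}$, and we set
$$\lambda_j(u)=\frac{\langle\gamma,u\rangle-k}{2R}.$$
A parameter has the form $\theta=(\theta_0,w,(\theta_j)_j)$, with $w\in\mathbb R^v$ and one coordinate for each hinge. The secret $u\in\{\pm1\}^v$ corresponds to
$$\theta^u=\big(1,\ u,\ (|\lambda_j(u)|)_j\big).$$

**Tags.** For $l\in[m]$ and integers $|y|\le R$, let $T_l(y)\in[0,1]$ be a multiple of $1/(200m)$ within $1/(100m)$ of $(1+\cos l\omega y)/2$. Extend $T_l$ by linear interpolation. Since $l\omega\le1/(4v)$,
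$$\Big|T_l(y)-\frac{1+\cos l\omega y}{2}\Big|\le\frac1{50m}\qquad\text{for all real }|y|\le R. \tag{2}$$
The tags belonging to $g\in G$ are $t_l=T_l(\langle g,u\rangle)$.

**Lifting.** Fix $g$. To every polynomial $P$ of degree at most two in the variables $(u,t)$ we assign a linear function $[P]$ of $\theta$, such that $[P](\theta^u)$ is the value of $P$ at the secret $u$. It suffices to treat monomials. Put
$$[1]=\theta_0,\qquad[u_i]=w_i,\qquad[u_iu_{i'}]=2R\,\theta_{(e_i+e_{i'},0)}-\theta_0 .$$

Every other monomial equals $F(\langle\gamma,u\rangle)$ for some $\gamma\in\Gamma$ and $F:\{-R,\dots,R\}\to[-1,1]$. For $t_l$ and $t_lt_{l'}$, take $\gamma=g$ with $F=T_l$ and $F=T_lT_{l'}$. For $t_lu_i$, take $\gamma=3g+e_i$, since $3\langle g,u\rangle+u_i$ determines both summands.

On $[-R,R]$, the linear interpolant of $F$ can be written as $\sum_{|k|\le R}a_k|y-k|/(2R)$ with polynomially bounded rational $a_k$. The interior coefficients are given by second differences, and the two endpoint terms span the affine functions. We lift the monomial to $\sum_ka_k\theta_{(\gamma,k)}$.

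Let the integer $\Lambda=\mathrm{poly}(n)$ bound the sum of the absolute coefficients of each lifted monomial. In particular $\Lambda\ge2R$. Finally, set
$$\eta=\frac{\rho}{10^4m^4\Lambda}.$$

**Blocks and Features.** The actions are $\pm1$. The layers form $J$ consecutive blocks, one for each hinge and one for each $g\in G$, followed by a final layer. Each block has at most $L$ layers and starts with a layer containing a single *entry state*.

We will give each pair $(s,a)$ in a block a *local value* $q_\theta(s,a)$, linear in $\theta$. When we specify it by a polynomial, we mean the lift of that polynomial. The two actions at an entry state have the same local value. The features are defined by
$$Q_\theta(s,a)=\frac1{5J}\Big(q_\theta(s,a)+\sum_{\text{later blocks}}q_\theta(\text{entry state})\Big). \tag{3}$$
We also describe *reference transitions* $\bar P_\varphi$. These are used in the hard instances, but a general MDP in $\mathcal M(\psi)$ need not follow them.

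**Hinge Blocks.** In the block of hinge $j$, the entry state has local value
$$3\theta_0+2\eta\theta_j+\eta^2[\lambda_j^2].$$
The second layer also has a single state. There, action $\sigma$ has local value $2+(1+Z_0)^2$ with $Z_0=\sigma\eta\lambda_j$. It leads to an *exit state* labelled $\sigma$.

**Proof Blocks.** For a prefix $x$ of a transcript, define $\bar x\in\{-1,0,1\}^m$ by filling the missing answers with $1$ and the missing challenge bits with $0$. In the block of $g$, put
$$P_x=2+\big(1+\eta\langle\bar x,t\rangle\big)^2+\eta^2\sum_{l:\ \bar x_l=0}t_l^2 .$$

The entry state has local value $P_\emptyset$. It is followed by $K$ *conversation layers*. The states of the $i$-th are all prefixes $x$ ending with $c_i$, and action $y$ has local value $P_{xy}$. The reference transitions append the next challenge. They draw $c_1$ uniformly among the strings encoding $\varphi$, and all later challenges uniformly.

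The next layer has an exit state for each **rejected** transcript $x$, with $Z_0=\eta\langle x,t\rangle$. A pair that completes a rejected transcript leads to its exit state. A pair that completes an accepted transcript is called *accepting*, and has no reference transition.

**Locks.** In both kinds of block, both actions at an exit state have local value $2+(1+Z_0)^2$. They lead into a lock with $3n$ rounds of $v+1$ layers each. A lock state records its exit state and all subsequent guesses, thresholds and actions. A round starts from a triple $(b,\alpha,Z)$, initially $(2,1,Z_0)$, and has two stages.

1. The learner chooses guesses $y_1,\dots,y_v$ one at a time. For $0\le i\le v$, put
$$S_i=Z+\frac{29}{32v}\sum_{l\le i}y_lu_l,\qquad A_i=1-\frac{29\,i}{32v}+S_i .$$
The choice of $y_i$ has local value $b+\alpha A_i^2$.

2. The reference transition draws a threshold $\tau\in[-\frac1{31},\frac1{31}]$. With $S=S_v$, action $\sigma$ has local value
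$$b+\frac\alpha{32}\Big(S^2+6S+2\sigma(S-\tau)+\frac9{32}-\frac1{31}\Big). \tag{4}$$

With $\kappa=3+\sigma$, expression (4) equals $b'+\alpha'(1+Z')^2$, where
$$\alpha'=\frac{\alpha\kappa^2}{32},\qquad Z'=\frac S\kappa,\qquad b'=b-\alpha'+\frac\alpha{32}\Big(\frac9{32}-\frac1{31}-2\sigma\tau\Big). \tag{5}$$
The next round starts from $(b',\alpha',Z')$.

All possible values of $S$ are multiples of $1/E$, for an integer $E$ of polynomial bit length that is divisible by 31. We draw $\tau$ uniformly from the midpoints of the cells of this grid in $[-\frac1{31},\frac1{31}]$. The function $\tau\mapsto|S-\tau|$ is linear on each cell, so its discrete and continuous averages agree:
$$\mathbb E_\tau\,2|S-\tau|=31S^2+\tfrac1{31}\qquad\text{whenever }|S|\le\tfrac1{31}. \tag{6}$$

Each exit layer and each lock layer also contains a *waiting state*, with local value $0$, which leads to the next waiting state. Every pair in the last layer of a block leads to the next entry state. After the last block, it leads to a state of the final layer with $Q_\theta=0$.

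**Guards.** The final layer also contains states at which both actions have value $\theta_0$, or $(\theta_0\pm w_i)/2$, or $(\theta_0\pm\theta_j)/2$, or $[t_l]$. There is one state for each such function, including the tags of every $g$. Consequently, every $\theta\in\Theta$ satisfies
$$|w_i|,\ |\theta_j|\le\theta_0\le1\qquad\text{and}\qquad[t_l](\theta)\ge0. \tag{7}$$

This completes the construction. The dimension, horizon and feature norms are polynomial in $n$. States can be recognized, and their features computed, in polynomial time. The features do not depend on $\varphi$ or $u$.

### 4.2 Linear Value Function

In this subsection all local values are evaluated at $\theta^u$, and we write $q$ for $q_{\theta^u}$.

**Claim 4.2.** *After $k$ rounds of a lock, $1\le b\le2$ and $0<\alpha\le2^{-k}$. Also $Z=\zeta Z_0+\langle z,u\rangle$ with $0<\zeta\le1$ and $\|z\|_\infty\le1/v$. All local values lie in $[0,5]$, and a lock value in the last layer exceeds its final $b$ by at most $5\cdot2^{-3n}$.*

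*Proof.* In (5) we have $\kappa\in\{2,4\}$, so $\alpha'\in\{\alpha/8,\alpha/2\}$. The last term of $b'$ lies in $[0,\alpha/100]$. Hence $b-\alpha'\le b'\le b$, and summing over rounds gives $1\le b\le2$.

The coefficients of $S_i-\zeta Z_0$ are at most $2/v$ in absolute value. Dividing by $\kappa\ge2$ preserves the claimed form of $Z$.

Finally, $|Z_0|\le\eta m\le1/62$ and $|A_i|\le1+|Z|$. The quantity $1+|Z|$ is at most $1.02$ in the first round. Afterwards it is at most $2.02$, and $\alpha\le1/2$. This gives the bounds in the locks. The nonzero local values before the locks lie in $[2,4]$. ∎

Consider a pair $(s,a)$ in a block, not in its last layer. Call it *regular* for $u$ if it is not accepting and
$$q(s,a)=\mathbb E_{s'\sim\bar P_\varphi(s,a)}\max_{a'}q(s',a').$$
Otherwise call it *irregular*.

**Claim 4.3.** *Waiting pairs, and non-accepting pairs before the exit layer, are regular for every $u$. Any other fixed non-accepting pair is irregular with probability at most $2^{-3n}$ over uniform $u$.*

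*Proof.* Waiting pairs and pairs leading to exit states are regular by definition. At the entry of a hinge block, use
$$\max_\sigma(1+\sigma\eta\lambda_j)^2=1+2\eta|\lambda_j|+\eta^2\lambda_j^2 .$$

In a proof block, $t\ge0$ and $1+\eta\langle\bar x,t\rangle>0$. So at a conversation state, $\max_yP_{xy}=P_{x,+1}=P_x$. The bits of each challenge, including $c_1$, are unbiased and pairwise independent. Expanding the square gives $\mathbb E_cP_{xc}=P_x$ whenever a challenge $c$ is appended to $x$.

An exit or lock pair has local value $b+\alpha A_i^2$ for some $0\le i\le v$, where $i=0$ means that a round is about to start. We show that it is regular if $|S_i|\le1/31$.

If $i<v$, then
$$A_i\ge\frac3{32}+\frac{29}{32v}-\frac1{31}\ge\frac{29}{32v}.$$
The guess $y_{i+1}=u_{i+1}$ gives $A_{i+1}=A_i$. The other guess gives $A_{i+1}=A_i-\frac{58}{32v}$, whose absolute value is at most $A_i$. So the maximum is $b+\alpha A_i^2$.

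If $i=v$, then by (4) and (6) the expected maximum is
$$b+\frac\alpha{32}\Big(32S^2+6S+\frac9{32}\Big)=b+\alpha\Big(S+\frac3{32}\Big)^2=b+\alpha A_v^2 .$$

By Claim 4.2, $S_i$ is within $1/62$ of a fixed linear form in $u$ with coefficients at most $2/v$. Hoeffding's inequality gives
$$\Pr_u\big[|S_i|>1/31\big]\le2e^{-v/30752}\le2^{-3n}. \qquad∎$$

**Definition 4.4 (Hard MDP).** The MDP $M_{\varphi,u}$ behaves as follows.

- A regular pair pays $0$ and follows $\bar P_\varphi$.
- An irregular pair pays $\mathrm{Ber}(q(s,a)/5J)$ and moves to the waiting state of the next layer. By Claim 4.3, that layer has one.
- A pair in the last layer of a block pays $\mathrm{Ber}(q(s,a)/5J)$ and follows $\bar P_\varphi$.
- A pair in the final layer pays $\mathrm{Ber}(Q_{\theta^u}(s,a))$.

**Lemma 4.5.** *The MDP $M_{\varphi,u}$ belongs to $\mathcal M(\psi)$, with $Q^*=Q_{\theta^u}$ and $V^*(s_1)\ge3/5$.*

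*Proof.* By (3), the function $Q_{\theta^u}$ satisfies the Bellman equation in each of the four cases. Its values lie in $[0,1]$, by Claim 4.2 and by inspection of the guards. Every entry state has local value at least 3. ∎

### 4.3 Prover to RL algorithm

We now prove the first part of Proposition 4.1. Fix an **arbitrary** MDP in $\mathcal M(\psi)$, with parameter $\theta^*$. The learner explores with the policy that follows the winning prover at conversation states and plays $+1$ elsewhere. Expectations over episodes below refer to this policy.

A *test* is a function of $\theta$ of the form
$$5J\cdot\mathbb E\Big[\chi(s_h,a_h)\big(Q_\theta(s_h,a_h)-r_h-V_\theta(s_{h+1})\big)\Big].$$
We use two kinds of test:

- $h$ is the entry layer of a hinge block and $\chi=1$.
- $h$ is a conversation layer and $\chi=x_l$, where $x$ is the prefix formed by $s_h$ and $a_h$, and $l$ is one of its positions.

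Call $\theta\in\Theta$ *plausible* if every test is at most $\eta^2$ in absolute value. All tests vanish at $\theta^*$. Below, $\pm\delta$ denotes a quantity of absolute value at most $\delta$.

The first two layers of a hinge block are singletons. So the test of hinge $j$ equals $2\eta(\theta_j-|[\lambda_j](\theta)|)$ minus a number independent of $\theta$. For plausible $\theta,\theta'$, this gives
$$\theta_j-\theta'_j=|[\lambda_j](\theta)|-|[\lambda_j](\theta')|\pm\eta. \tag{8}$$

The next lemma says that every proof block leaks an equation.

**Lemma 4.6.** *For each $g\in G$ there is a vector $\nu\in[-2,2]^m$ with $\|\nu\|_2\ge1/m^2$ such that all plausible $\theta,\theta'$ with $|\theta_0-\theta_0'|\le\eta^2$ satisfy*
$$\big|\langle\nu,[t](\theta)-[t](\theta')\rangle\big|\le7m^2\Lambda\eta .$$

*Proof.* Consider a step from a conversation layer in the block of $g$. Let $x$ be the prefix formed by the state and action, and let $x'$ be the prefix labelling the next state. If the next state is waiting, put $\bar x'=0$.

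In every episode there is such a step with $\bar x'_l\ne x_l$ for some position $l$ of $x$. Otherwise the states would extend one another according to the winning prover. The episode would then reach an exit state labelled by an accepted transcript, and there is none.

So we can fix a layer $h$ and a position $l$ with $\Pr[\bar x'_l\ne x_l]\ge1/(Km)\ge1/m^2$. Define
$$\nu=\mathbb E\big[x_l(\bar x-\bar x')\big].$$
The variable $1-x_l\bar x'_l$ is nonnegative, and is at least 1 when $\bar x'_l\ne x_l$. Hence $\nu_l\ge1/m^2$.

For $\theta\in\Theta$, expanding $P_x$ gives
$$q_\theta(s_h,a_h)=3\theta_0+2\eta\langle\bar x,[t](\theta)\rangle\pm2m^2\Lambda\eta^2 .$$
Unless $s_{h+1}$ is waiting, the same formula with $\bar x'$ holds for $\max_aq_\theta(s_{h+1},a)$. Indeed, $[t](\theta)\ge0$ by (7), so action $+1$ maximizes the first-order term. The test for $(h,l)$ therefore equals
$$2\eta\langle\nu,[t](\theta)\rangle+3\theta_0\,\mathbb E\big[x_l\mathbf 1\{s_{h+1}\text{ is waiting}\}\big]-5J\,\mathbb E[x_lr_h]\pm4m^2\Lambda\eta^2 .$$
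Subtracting the expressions for $\theta$ and $\theta'$ gives
$$2\eta\,\big|\langle\nu,[t](\theta)-[t](\theta')\rangle\big|\le(2+3+8m^2\Lambda)\eta^2. \qquad∎$$

**Lemma 4.7.** *There do not exist $256m^3$ plausible parameters whose coordinates $\theta_0$ lie in an interval of length $\eta^2$ and whose vectors $w$ are pairwise at $\ell_\infty$-distance at least $\rho$.*

*Proof.* Suppose that $\theta^1,\theta^2,\dots$ are such parameters. Put $\vartheta=\max_i\theta^i_0$ and $\xi^i=w^i/\vartheta$. By (7), we have $\rho/2\le\vartheta\le1$, and the points $\xi^i\in[-1,1]^v$ are $\rho$-separated.

For $g\in G$, let $X_i=\omega\langle g,\xi^i\rangle$, and let the index $i$ be uniform. Expand the squares below and apply (1) to $k(\xi^i-\xi^{i'})$ for $i\ne i'$. This gives
$$\mathbb E_g\sum_{k=1}^{2m}\big|\mathbb E_i\,e^{\mathrm ikX_i}\big|^2\le2m\cdot\frac2{256m^3}=\frac1{64m^2}.$$
Fix a $g$ for which $|\mathbb E_ie^{\mathrm ikX_i}|\le1/(8m)$ for all $1\le k\le2m$.

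By the product formula for cosines, the covariance matrix of $(\cos lX_i)_{l\in[m]}$ differs from $I/2$ by at most $1/(4m)$ in each entry. Take the vector $\nu$ that Lemma 4.6 gives for this $g$, and put $Y_i=\sum_l\nu_l\cos lX_i$. Then
$$\mathrm{Var}_i(Y_i)\ge\|\nu\|_2^2/4. \tag{9}$$

We now show that $Y_i$ is nearly constant. We have $[\lambda_j](\theta^i)=\vartheta\lambda_j(\xi^i)\pm\eta^2/2$. So (8) gives
$$\theta^i_j-\theta^{i'}_j=\vartheta\big(|\lambda_j(\xi^i)|-|\lambda_j(\xi^{i'})|\big)\pm2\eta .$$
The expansion used to lift $t_l$ is valid at all real points of $[-R,R]$. Hence
$$[t_l](\theta^i)-[t_l](\theta^{i'})=\vartheta\big(T_l(\langle g,\xi^i\rangle)-T_l(\langle g,\xi^{i'}\rangle)\big)\pm2\Lambda\eta .$$
Combining this with Lemma 4.6 and $\|\nu\|_1\le2m$,
$$\Big|\sum_l\nu_l\big(T_l(\langle g,\xi^i\rangle)-T_l(\langle g,\xi^{i'}\rangle)\big)\Big|\le\frac{22m^2\Lambda\eta}{\rho}\le\frac{\|\nu\|_2}{400}.$$
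By (2),
$$|Y_i-Y_{i'}|\le\frac{\|\nu\|_2}{200}+\frac{4\|\nu\|_1}{50m}<\frac{\|\nu\|_2}{10}$$
for all $i,i'$. This contradicts (9). ∎

**Lemma 4.8.** *If $\theta$ is plausible, $|\theta_0-\theta_0^*|\le\eta^2$ and $\|w-w^*\|_\infty\le\rho$, then $\pi_\theta$ has expected return at least $V^*(s_1)-1/(5n)$.*

*Proof.* By (8), the values of $[u_iu_{i'}]$ at $\theta$ and $\theta^*$ differ by at most $2\rho+2R\eta+\eta^2\le3\rho$. The same bound holds for $[1]$ and $[u_i]$.

Consider a state whose two actions have different features. Each of its local values is the lift of a sum of two polynomials. The first involves only $u$, and its absolute coefficients sum to at most 4 by Claim 4.2. The second collects the terms with a factor $\eta$, and its absolute coefficients sum to at most $5\eta m$. Its lift is therefore at most $5\eta m\Lambda\le\rho$ in absolute value on $\Theta$. So $|q_\theta-q_{\theta^*}|\le14\rho$ for both actions.

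The sum in (3) is the same for both actions. Hence $V^*(s)-Q^*(s,\pi_\theta(s))\le28\rho/(5J)$ at every state in a block. This quantity is zero in the final layer. Summing over at most $JL$ layers bounds the loss by $28L\rho/5=1/(5n)$. ∎

*Proof of Proposition 4.1, part 1.* There are polynomially many tests. On $\Theta\subseteq[-1,1]^d$, their integrands are polynomially bounded and polynomially Lipschitz in $\theta$. By Hoeffding's inequality and a union bound over a net, $\mathrm{poly}(n)$ episodes estimate all tests to within $\eta^2/2$, uniformly on $\Theta$.

Keep the parameters whose estimated tests are all at most $\eta^2/2$ in absolute value. These are plausible, and they include $\theta^*$. Divide $[0,1]$ into intervals of length at most $\eta^2$. For each interval, choose a maximal set of kept parameters with $\theta_0$ in that interval and with $\rho$-separated vectors $w$.

By Lemma 4.7, the resulting list has polynomial length. By maximality, it contains a parameter satisfying Lemma 4.8. Estimate the return of each listed greedy policy to within $1/(10n)$, and output the best.

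With $\mathrm{poly}(n)$ episodes, all estimates succeed except with probability $1/(4nH)$. The expected loss is then at most $\frac2{5n}+\frac{2H}{4nH}\le\frac1n$. ∎

### 4.4 RL algorithm to TQBF algorithm

**Simulator.** The simulator $\bar M_\varphi$ follows $\bar P_\varphi$. In the last layer of each block it pays $\mathrm{Ber}(b/5J)$, where $b$ is the final constant of the lock. Elsewhere it pays $0$. It stops when the learner plays an accepting pair.

The simulator does not use $u$. Each step can be sampled in polynomial time, up to an exponentially small error that we ignore.

*Proof of Proposition 4.1, part 2.* Draw $u$ uniformly and run the learner on $M_{\varphi,u}$. Along any episode, each block has at most one step with nonzero mean reward, so the mean rewards sum to at most 1. If the episode has no irregular pair, they sum to at most $2/5+2^{-3n}$ by Claim 4.2.

By Lemma 4.5, the last episode has expected return at least $3/5-1/8$. So the learner plays an irregular pair with probability at least $3/40-2^{-3n}$.

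Now generate a run on $\bar M_\varphi$, independently of $u$. Couple the run on $M_{\varphi,u}$ to it, so that they agree until a pair is irregular or a reward differs. At each step of the simulated run, the probability that this happens at a non-accepting pair is at most $2^{-3n}$. For irregularity this is Claim 4.3, and for rewards it is Claim 4.2.

There are at most $2^n$ steps. So the simulated run plays an accepting pair with probability at least
$$\frac3{40}-2^{-3n}-2^{-2n}\ge\frac1{20}.$$
Resets do not affect the coupling. The argument uses the learner's accuracy only on the MDPs $M_{\varphi,u}$. ∎

*Proof of Theorem 2.1.* Apply Proposition 4.1 to the verifier of Lemma A.1. In that protocol, $y_1$ is a claim about the truth value of the formula encoded by $c_1$. There is a winning prover, which gives part 1.

For part 2 we may assume $T(n)\le2^n$, since otherwise exhaustive evaluation suffices. Given $\varphi$, run the learner 100 times on $\bar M_\varphi$, cutting off each run after time $T(n)$. Output the claim $y_1$ of the first accepted transcript. One appears except with probability $(19/20)^{100}<1/100$.

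If its claim is wrong, then it extends a prefix that is doomed in the sense of Lemma A.1, but is not doomed itself. So some sampled challenge led out of the doomed set. Each challenge sampled at a doomed prefix is fresh, also after a reset. This event therefore has probability at most $100\cdot2^n\cdot2^{-3n}$. ∎

*Proof of hardness in Theorem 2.3.* Given $\varphi$, padded so that $n$ is large, modify the verifier of Lemma A.1. It now ignores $c_1$, uses the formula $\varphi$, and rejects unless $y_1$ claims that $\varphi$ is true. Let $\psi$ be the resulting feature map.

If $\varphi$ is true, there is a winning prover, so $N_{1/40}(\psi)\le\mathrm{poly}(n)$. If $\varphi$ is false, a learner taking $2^n$ steps in the simulator completes an accepted transcript with probability at most $2^{-2n}$. Proposition 4.1 then gives $N_{1/8}(\psi)>2^n/H$. ∎

## Appendix A. Interactive Proofs and Small-Bias Sets

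We use IP = PSPACE [LFKN92, Sha92] in the following form. The second property is known as round-by-round soundness [CCH+19].

**Lemma A.1.** *For large $n$ there is a verifier with the following properties.*

1. *It has a winning prover.*
2. *Among the prefixes ending in an answer, some are designated as doomed, so that:*
   - *$(c_1,y_1)$ is doomed if $y_1$ is not the truth value of the formula encoded by $c_1$;*
   - *no accepted transcript is doomed;*
   - *if an incomplete prefix $x$ is doomed, then with probability at least $1-2^{-3n}$ over a uniform challenge $c$, both extensions $xcy$ are doomed.*

*Proof.* Run Shen's protocol [She92] over the field with $2^B$ elements, where $B=4n$. Start from the claim that the arithmetized formula has the value indicated by $y_1$. Malformed strings represent a fixed false formula.

In each round, the prover sends a univariate polynomial of degree $\mathrm{poly}(n)$. The verifier checks it against the current claim, and a uniform field element determines the next claim. The verifier evaluates the last claim directly.

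The honest prover passes for every sequence of challenges. If the current claim is false and the check passes, the next claim is true with probability at most $\mathrm{poly}(n)/2^B\le2^{-3n}$. Declare a prefix doomed if a check has failed or its current claim is false.

To obtain our format, send each message one bit at a time, ignore challenges that arrive in the middle of a message, and pad to a fixed length. ∎

The next lemma applies bias amplification by expander walks, as in [TS17], to real frequencies.

**Lemma A.2.** *A multiset $G\subset\mathbb Z^v$ satisfying (1), with size and entries bounded by $\mathrm{poly}(v,m,1/\rho)$, can be constructed in time $\mathrm{poly}(v,m,1/\rho)$.*

*Proof.* Let $\sigma$ range over a four-wise independent family in $\{\pm1\}^v$ of polynomial size. Let $G_0$ consist of the vectors $k\sigma$ for $1\le k\le k_0=16/(\omega\rho)$.

Fix $\xi$ as in (1), and put $y=\omega\langle\sigma,\xi\rangle$. Always $|y|\le1$. By the Paley–Zygmund inequality, $|y|\ge\omega\rho/2$ with probability at least $3/16$. In that case
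$$|\mathbb E_ke^{\mathrm iky}|\le\frac{\pi}{k_0|y|}\le\frac12 .$$
So the bias of $G_0$ at $\xi$ is at most $29/32$.

Take a constant-degree expander on $|G_0|^2$ vertices whose walk matrix $A$ has second singular value at most $1/32$. A constant power of the graph in [GG81], with loops added, suffices. Label the vertices evenly by $G_0$. Let $G$ consist of the sums of the labels along all walks with $2\ell$ steps.

Let $D$ be the diagonal matrix whose entry at a vertex labelled $g$ is $e^{\mathrm i\omega\langle g,\xi\rangle}$. Let $\Pi$ be the projection onto constant vectors. Then
$$\|ADA\|\le\|\Pi D\Pi\|+2\|A-\Pi\|\le\frac{31}{32}.$$
The bias of $G$ at $\xi$ is at most $\|D(AD)^{2\ell}\|\le(31/32)^\ell$. Take $\ell=O(\log m)$. ∎

## Appendix B. Upper Bounds

The learner keeps a distribution over value functions and solves a game in which it is paid both for reward and for refuting them. We first show that small sample complexity makes the value of this game large.

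Put $C=2NH^2/\epsilon$ and $\delta=\epsilon/(6CH)$. By randomized rounding, the learner may assume that rewards are $\pm1$.

Let $\mathcal F$ consist of the functions $Q_\theta$ for rational $\theta\in\Theta$ of bit length at most a suitable $\mathrm{poly}(|\psi|,\log(1/\delta))$. Every $Q_\theta$ with $\theta\in\Theta$ is uniformly within $\delta$ of a member of $\mathcal F$. To see this, intersect $\Theta$ with the span of the features. This is a polytope whose vertices have polynomial bit length. Write the projection of $\theta$ as a convex combination of $d+1$ vertices, and round the weights while keeping their sum equal to 1.

For $f\in\mathcal F$, put $V_f(s)=\max_af(s,a)$ and $V_f(\bot)=0$. For a transition $(s,a,r,s')$, put
$$\Delta_f=f(s,a)-r-V_f(s').$$
For a distribution $\mu$ on $\mathcal F$, define $W(\bot)=0$ and
$$W(s)=\max_a\ \min_P\ \Big\{\mathbb E_P[r+W(s')]+C\,\mathbb E_{f\sim\mu}\big|\mathbb E_P\Delta_f\big|\Big\}. \tag{10}$$
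Here $s\in\mathcal S_h$, and $P$ ranges over distributions of $(r,s')\in\{\pm1\}\times\mathcal S_{h+1}$. The objective depends only on the two marginals of $P$.

**Lemma B.1.** *If $N_\epsilon(\psi)\le N$, then $W(s_1)\ge\mathbb E_\mu V_f(s_1)-2\epsilon$ for every $\mu$.*

*Proof.* Suppose not, so that in particular $W(s_1)\le1$. Let $\bar M$ use a minimizer $P$ of (10) at each pair, and put $e(s,a)=\mathbb E_\mu|\mathbb E_P\Delta_f|$.

Then $W$ is the optimal value of $\bar M$ with the bonus $Ce(s,a)$ added to its rewards. So any way of playing an episode of $\bar M$ has expected return at most $W(s_1)$. Since returns are at least $-H$, it also satisfies
$$\mathbb E\sum_he(s_h,a_h)\le\frac{H+1}{C}.$$

Let $M_f$ have the transitions of $\bar M$, and $\pm1$ rewards with mean $f(s,a)-\mathbb E_PV_f(s')\in[-1,1]$. Its optimal action-value function is $f$, so $M_f\in\mathcal M(\psi)$. Its rewards can be coupled with those of $\bar M$ so that they differ with probability $|\mathbb E_P\Delta_f|/2$.

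Run a learner with accuracy $\epsilon$ for $N$ episodes, with $f\sim\mu$ independent of its run on $\bar M$. The two runs differ with probability at most $N(H+1)/(2C)$. So its expected last return on $M_f$, averaged over $f$, is at most
$$W(s_1)+\frac{NH(H+1)}C\le W(s_1)+\epsilon<\mathbb E_\mu V_f(s_1)-\epsilon .$$
This contradicts its accuracy. ∎

**Solving the game.** Since $|z|=\max_{|\beta|\le1}\beta z$, the inner problem in (10) is a zero-sum game. One player chooses $(r,s')$, and the other chooses $\beta\in[-1,1]^{\mathcal F}$.

We solve these games backwards through the layers, using an approximation $\hat W$ in place of $W$ in the next layer. The first player uses multiplicative weights, and the second responds with $\beta_f=\mathrm{sign}(\mathbb E_P\Delta_f)$. Payoffs are $O(CH)$. So after $\mathrm{poly}(C,|\psi|,1/\epsilon)$ iterations, the average response is within $\epsilon/H$ of optimal [FS99].

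Let $\pi(s)$ be the action whose average response guarantees the largest payoff. Let $\beta_f(s)$ be that response, and let $\hat W(s)$ be the payoff it guarantees. For $a=\pi(s)$ and **every** outcome $(r,s')$,
$$r+\hat W(s')+C\,\mathbb E_{f\sim\mu}\big[\beta_f(s)\Delta_f\big]\ge\hat W(s). \tag{11}$$
By induction, $\hat W(s_1)\ge W(s_1)-\epsilon$. If $N_\epsilon(\psi)\le N$, Lemma B.1 therefore gives
$$\hat W(s_1)\ge\mathbb E_\mu V_f(s_1)-3\epsilon. \tag{12}$$

*Proof of Theorem 2.2.* Run exponential weights over $\mathcal F$ for $T$ episodes. In episode $k$, solve the game for the current distribution $\mu_k$ and play the resulting policy $\pi_k$. Using the observed transitions, assign to each $f$ the loss
$$\ell_k(f)=C\sum_h\beta_f(s_h)\Delta_{f,h}-V_f(s_1).$$
Let $R_k$ be the return of the episode. Summing (11) along it and applying (12) gives
$$R_k\ge-\mathbb E_{\mu_k}\ell_k(f)-3\epsilon .$$

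Choose $f^\circ\in\mathcal F$ within $\delta$ of $Q^*$. Each $\beta_{f^\circ}(s_h)$ is fixed before the outcome of step $h$. So the Bellman equation gives
$$\mathbb E\,\ell_k(f^\circ)\le-V^*(s_1)+(2CH+1)\delta\le-V^*(s_1)+\epsilon/2 .$$

The losses are $O(CH)$. With $T=O(C^2H^2\epsilon^{-2}\log(2|\mathcal F|))$, the average regret of exponential weights is at most $\epsilon/2$. Hence
$$\frac1T\sum_k\mathbb ER_k\ge V^*(s_1)-4\epsilon .$$
In the last episode, play $\pi_k$ for a uniformly random $k$.

It remains to compute the actions. Keep all weights to polynomially many bits, enough to change the guarantees above by less than $\epsilon$ in total. Every number is then obtained from numbers at earlier stages by arithmetic, or by a sum, minimum or maximum over indices of polynomial length. The stages are indexed by episodes, layers and iterations, so there are polynomially many.

Depth-first recomputation therefore finds $\pi_k(s)$ from the history in polynomial space. Polynomially many TQBF queries implement this computation. ∎

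*Proof of membership in Theorem 2.3.* The distributions $\mu_k$ are deterministic functions of histories of polynomial length. Enumerate all such histories and check (12) for each, allowing for the rounding error. This takes polynomial space.

If $N_\epsilon(\psi)\le N$, all checks pass. Conversely, the preceding proof uses the hypothesis $N_\epsilon(\psi)\le N$ only through (12). So if all checks pass, then $N_{5\epsilon}(\psi)\le T+1\le p(|\psi|,N,1/\epsilon)$. ∎
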